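# Identifiability and Bayesian nonparametric inference for GI/G/1 queueing systems based on untimed queue lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the GI/G/1 queue when the only data are the numbers of customers left behind by successive departures. No instant of time is recorded, and neither the interarrival nor the service time distribution is known. We prove that these data determine both distributions up to the unit of time. The assumptions are that the times are positive with finite means, and that a service time exceeds an interarrival time with positive probability. Two such systems which are not rescalings of each other produce mutually singular data, at any load. The proof shows that signed combinations of order probabilities turn an unknown renewal process into a memoryless clock. For stable systems whose interarrival distribution lies in a given compact convex class of continuous laws, containing the exponential law, we construct a Dirichlet process based prior with consistent posterior.

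## 1 Introduction

The laws that drive a service system must often be learned from a record that shows very little of its interior. The Bayesian treatment of such problems began with parametric models, see Armero (1985), and became nonparametric with the work of Conti (1999) on the discrete-time Geo/G/1 queue. Von Rohrscheidt and Wichelhaus (2017) regard the M/G/1 queue as a black box whose departures are marked by the queue length left behind. Their estimator of the service time distribution uses the departure instants only to estimate the arrival rate, so the whole shape of the distribution is read from the marks. This works because Poisson arrivals are a clock of known law: the number of arrivals during a service is mixed Poisson, and such a mixture determines its mixing distribution (Feller, 1943).

The arrivals to a black box are hidden, however, and need not be Poisson. If they form an unknown renewal process, the marks measure one unknown distribution with another. They record only the order of arrivals and departures, they are in general not Markov, and they are unchanged by every increasing distortion of the time axis. It is not clear that they say anything about the shape of either distribution.

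The earlier results known to us assume a clock in one form or another. Ross (1970) studies identifiability of GI/G/k systems observed in real time. Goyal and Harris (1972) use queue lengths at departures, with Poisson arrivals and a parametric model. Hansen and Pitts (2006), Ravner (2023) and Jacobovic and Kobzantsev (2026) estimate the service time distribution from workloads, again with Poisson arrivals. Asanjarani, Nazarathy and Taylor (2021) survey the field.

We show that no clock is needed. Suppose that interarrival and service times are positive with finite means, and that a service time exceeds an interarrival time with positive probability. Then **the marks alone determine both distributions up to a common scale factor** (Theorem 3.7). Densities, higher moments and stability are not required, and lattice distributions are included. Neither the positivity of the service times nor the last assumption can be omitted.

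Behind this lies a fact about two independent renewal processes with positive gaps of finite mean: the order in which their points alternate determines both gap laws up to scale. It also has consequences for queueing networks and for the signs of random walks. For stable queues, with the interarrival law in a compact class of continuous laws, we then prove posterior consistency for both distributions under a Kullback–Leibler support condition (Theorem 5.2). We do not obtain rates of convergence.

The signed distance between the next departure and the next arrival is an oscillating random walk in the sense of Kemperman (1974). Its invariant measure, which we use, is known from Borovkov (1981) and Vysotsky (2024). The closest uniqueness theorem is that of Kwaśnicki (2020), who recovers a random walk from the laws of the positive parts of its partial sums. There the numerical values on a half-line are given, whereas here only signs are seen. Our proof has two new steps. First, order probabilities determine the action of integration with respect to time, up to one constant. Second, a polynomial in the resulting operator imitates an exponential or geometric clock. Positivity of the times then removes the constant.

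Section 2 describes the model and the data. Section 3 proves identifiability. A prior is constructed in Section 4, and Section 5 treats its posterior.

## 2 The queueing model and the statistical assumptions

Let $(A_n)$ and $(S_n)$ be independent i.i.d. sequences of interarrival and service times, with laws $F$ and $G$. We write $A,S$ for generic members, and $A^{(j)},S^{(i)}$ for partial sums, with $A^{(0)}=S^{(0)}=0$. Let $\mathcal P_1$ be the set of laws on $(0,\infty)$ with finite mean.

One server attends to the customers in order of arrival. Customer $n$ arrives at $t_n=A^{(n-1)}$ and leaves at $T_n$, where
$$T_1=W+S_1,\qquad T_{n+1}=\max(T_n,t_{n+1})+S_{n+1}.$$
The initial waiting time $W\ge0$ is independent of both sequences and otherwise arbitrary. This covers the empty start and, for a stable queue, the steady state. The mark of the $n$th departure is
$$N_n=\#\{j>n:\ t_j\le T_n\}.$$
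Thus an arrival at the very instant of a departure is counted. Our assumption on the data is
$$\text{only the sequence }(N_n)_{n\ge1}\text{ is observed.}\tag{O}$$

Call $(F,G)$ and $(F',G')$ *similar* if $(A',S')$ has the law of $(cA,cS)$ for some $c>0$. Under (O) the most one can hope for is identification up to similarity. If $S<A$ almost surely and $W=0$, all marks vanish, so some waiting is necessary. Service times of length zero are a less obvious obstruction.

**Example 1.** Let $F$ be exponential with mean one, $G\in\mathcal P_1$, $W=0$ and $0<h<1$. In a second system let $A'/h$ be geometric on $\{1,2,\dots\}$ with success probability $h$. Let $S'/h$ be Poisson with random mean $S/h$, where $S\sim G$. Each lattice point then carries an arrival independently with probability $h$. By thinning, the numbers of arrivals during successive services are i.i.d. Poisson with random mean $S$, exactly as in the first system. So an M/G/1 queue and a discrete-time queue have marks of the same law. Here $\mathbb P(S'=0)>0$.

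**Remark 1.** Von Rohrscheidt and Wichelhaus (2017) treat the stationary departure process of the M/G/1 queue as Poisson. For positive service times this holds only if they are exponential (Disney, Farrell and de Morais, 1973). No such property is used below.

## 3 The statistical structure of the marks

Since rescaling does not affect the order of events, we normalize the mean interarrival time. Unless stated otherwise, in this section $F\in\mathcal P_1$ has mean one and $G$ is a law on $[0,\infty)$ with mean $\rho\in(0,\infty)$. We allow $G$ an atom at zero because such laws occur as limits in Section 5.

### 3.1 Patterns

Let $\mathbb T$ be the closed subgroup of $\mathbb R$ generated by the supports of $F$ and $G$. If $\mathbb T=h\mathbb Z$ with $h>0$, let $\omega$ be $h$ times counting measure. If $\mathbb T=\mathbb R$, put $h=0$ and let $\omega$ be Lebesgue measure. Densities always refer to $\omega$.

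Let $\mathcal M$ be the space of finite signed measures on $\mathbb T$, with total mass $\langle\nu\rangle=\nu(\mathbb T)$ and norm
$$\|\nu\|=\sup_x|\nu([x,\infty))|.$$
Writing $\mathcal L$ for the law of a random variable, define
$$a\nu=\mathcal L(-A)*\nu,\qquad b\nu=G*\nu,\qquad p\nu=\nu|_{[0,\infty)},\qquad q=1-p.$$
The operators $a,b,p$ are contractions, and $|\langle\nu\rangle|\le\|\nu\|$.

A *pattern* is a finite, possibly empty, word $w$ in the letters $a,b,p$. Read from right to left, it describes an experiment: $a$ subtracts a fresh interarrival time, $b$ adds a fresh service time, and $p$ tests whether the current position is nonnegative. If the starting position has law $\nu$, then $\langle w\nu\rangle$ is the probability that all tests are passed.

Consider the two equilibrium laws
$$\gamma(dx)=\rho^{-1}\mathbb P(S>x)\,1_{\{x\ge0\}}\,\omega(dx),\qquad \varphi(dx)=\mathbb P(A\ge-x)\,1_{\{x<0\}}\,\omega(dx).$$
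The *pattern probabilities* of $(F,G)$ are the numbers
$$\Lambda(w)=\langle w\gamma\rangle.$$
We shall show that $\Lambda$ determines $(F,G)$ when the times are positive, and then that the marks determine $\Lambda$.

The Markov operators
$$U=\sum_{i\ge0}p(bq)^i,\qquad D=\sum_{j\ge0}q(ap)^j$$
add service times until the position is nonnegative, and subtract interarrival times until it is negative, respectively. Applied to any $\nu\in\mathcal M$, both series converge in total variation. Put
$$Q_n=U\Big(\frac1n\sum_{l=n+1}^{2n}a^l\Big)D,\qquad R_n=D\Big(\frac1n\sum_{l=n+1}^{2n}b^l\Big)U.$$

**Lemma 3.1.** *As $n\to\infty$,*
$$\sup_{x\in\mathbb T}\|Q_n\delta_x-\gamma\|\to0,\qquad \sup_{x\in\mathbb T}\|R_n\delta_x-\varphi\|\to0.$$
*Hence $Q_n\nu\to\langle\nu\rangle\gamma$ and $R_n\nu\to\langle\nu\rangle\varphi$ for every $\nu\in\mathcal M$. Moreover, the laws $D\delta_x$, $x\ge0$, are tight.*

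*Proof.* For $t\ge0$, $U\delta_{-t}$ is the law of the distance from $t$ to the first point in $[t,\infty)$ of a renewal process with gap law $G$. The renewal theorem (Asmussen, 2003, Chapters I and V) describes its limit. If $G$ is non-arithmetic, it converges weakly to $\gamma$. If $G$ has span $d$, it converges in total variation, along multiples of $d$, to the law $\gamma_d$ given by $\gamma_d(\{jd\})=d\,\mathbb P(S>jd)/\rho$, $j\geq 0$.

In $Q_n\delta_x$ the operator $U$ is applied at a point $-t=y-A^{(l)}$ with $y<0$ and $l>n$. So $t\to\infty$ in probability, uniformly in $y$. In the non-arithmetic case this proves the claim, since weak convergence to a continuous law is convergence in our norm.

In the arithmetic case write $t=kd-r$ with $r\in[0,d)\cap\mathbb T$. Then $U\delta_{-t}=\delta_r*U\delta_{-kd}$, and the last factor may be replaced by $\gamma_d$ with an error tending to zero uniformly in $y$. The number $r$ represents $y-A^{(l)}$ in the compact group $\mathbb T/d\mathbb Z$. The support of $F$ generates a dense subgroup of this group, so $\mathbb E\chi(A)\ne1$ for every nontrivial character $\chi$. Therefore the laws of $-A^{(l)}$, averaged over $n<l\le2n$, converge weakly to the uniform law. This convergence is uniform over arcs, and hence uniform under translation by $y$. The convolution of $\gamma_d$ with the uniform law on $[0,d)\cap\mathbb T$ is $\gamma$, as required.

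The proof for $R_n$ is the same with $F$ and $G$ exchanged. If $F$ has span $d$, one uses $D\delta_{kd+r}=\delta_r*D\delta_{kd}$, where the limit of $D\delta_{kd}$ gives mass $d\,\mathbb P(A\ge jd)$ to $-jd$, $j\ge1$.

Finally, let $C$ bound the expected number of $F$-renewals in a unit interval. For $x,y\ge0$ we have
$$D\delta_x((-\infty,-y))\le C\sum_{i\ge0}\mathbb P(A>y+i),$$
which tends to zero as $y\to\infty$. ∎

### 3.2 Recovering integration with respect to time

For $\nu\in\mathcal M$ let $V\nu$ have the bounded density
$$x\mapsto\nu((x,\infty))-\langle\nu\rangle1_{\{x<0\}}.$$
This density need not be integrable, but restrictions and convolutions with finite measures are well defined. Convolving the tail function of $\nu$ with $\mu$ gives the tail function of $\mu*\nu$. Hence
$$V(\mu*\nu)=\mu*V\nu+\langle\nu\rangle V\mu.\tag{1}$$
Since $V\mathcal L(-A)=-\varphi$ and $VG=\rho\gamma$, we obtain the first two of the identities
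$$Va\nu=aV\nu-\langle\nu\rangle\varphi,\qquad Vb\nu=bV\nu+\rho\langle\nu\rangle\gamma,\qquad Vp\nu=pV\nu.\tag{2}$$
The third is immediate from the definition. Using (1) with the two factors exchanged gives
$$V(1-a)\nu=\varphi*\nu=:\Phi\nu,\qquad V(b-1)\nu=\rho\gamma*\nu=:\Gamma\nu.\tag{3}$$
Both $\Phi$ and $\Gamma$ are bounded operators on $\mathcal M$.

Put $\nu_0=p(1-a)\gamma$. Its mass is $\mathbb P(X<A)$, where $X\sim\gamma$ is independent of $A$. This is positive because $0$ belongs to the support of $\gamma$. By (2) and (3), $V\nu_0=p\Phi\gamma$ is a finite measure. We can therefore define
$$\kappa=\langle V\nu_0\rangle/\langle\nu_0\rangle.$$

Now let $(F',G')$ be a second normalized pair, and mark its objects by primes. Until the end of Section 3.3 we assume
$$\Lambda(w)=\Lambda'(w)\quad\text{for all patterns }w.\tag{4}$$
By the law of large numbers, $\Lambda(pa^{\lfloor ri\rfloor}b^i)$ tends, as $i\to\infty$, to one if $0<r<\rho$ and to zero if $r>\rho$. So $\rho=\rho'$.

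We work in $\mathcal M\times\mathcal M'$ with the maximum norm. When a formula is read in this product, each symbol takes its own meaning in each component. In particular, $\kappa$ multiplies the first component by $\kappa$ and the second by $\kappa'$. Let $\mathcal N$ be the closed linear span of the pairs $(w\gamma,w\gamma')$. It has three properties.

* By (4), the two components of each element have the same total mass.
* It is invariant under $a,b,p$, and hence under $U,D,Q_n,R_n$.
* By Lemma 3.1, it contains $(\varphi,\varphi')$.

**Lemma 3.2.** *The space $\mathcal N$ is invariant under $\Phi-\kappa(1-a)$ and under $\Gamma+\kappa(1-b)$.*

*Proof.* We first show that for every pattern $w$,
$$Vw\nu_0-wV\nu_0\in\mathcal N.\tag{5}$$
For the empty word the difference is zero. By (2),
$$Vaw\nu_0-awV\nu_0=a(Vw\nu_0-wV\nu_0)-\langle w\nu_0\rangle\varphi.$$
The scalar $\langle w\nu_0\rangle$ is the same in both components, because $w\nu_0\in\mathcal N$. So (5) passes from $w$ to $aw$. It passes to $bw$ in the same way, using $\rho=\rho'$, and to $pw$ because $Vp=pV$.

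Subtracting (5) for $aw$ from (5) for $w$, and using (3), gives
$$\Phi w\nu_0-(1-a)wV\nu_0\in\mathcal N.$$
This expression applies only bounded operators to the fixed finite measures $\nu_0$ and $V\nu_0$. By linearity, and by truncating the series $U$ and $D$, it remains in $\mathcal N$ when $w$ is replaced by $wQ_n$. Letting $n\to\infty$, Lemma 3.1 yields
$$\langle\nu_0\rangle\,\Phi w\gamma-\langle V\nu_0\rangle\,(1-a)w\gamma\in\mathcal N.$$
The positive number $\langle\nu_0\rangle$ is common to both components. Dividing by it shows that $\Phi-\kappa(1-a)$ maps every generator of $\mathcal N$ into $\mathcal N$. The same argument with $b-1$ in place of $1-a$ treats $\Gamma-\kappa(b-1)$. ∎

### 3.3 Imitating a memoryless clock

For $\tau>h$ let $E_\tau$ have mean $\tau$ and be independent of $A$ and $S$. It is exponential if $h=0$, and geometric on $\{h,2h,\dots\}$ if $h>0$. Put
$$L_G(\tau)=\mathbb P(E_\tau>S)=\begin{cases}\mathbb E\,e^{-S/\tau},&h=0,\\ \mathbb E\,(1-h/\tau)^{S/h},&h>0,\end{cases}$$
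and define $L_F$ likewise. The function $L_G$ is positive and real analytic on $(h,\infty)$, and
$$\lim_{\tau\downarrow h}L_G(\tau)=G(\{0\}).\tag{6}$$
Together with $h$, it determines $G$. The same statements hold for $F$.

The essential point of the next lemma is that one sequence of polynomials serves both systems.

**Lemma 3.3.** *Let $\tau>h$ and $\tau'>h'$. There are real polynomials $P_n$ and $\tilde P_n$ such that*
$$\big\langle p(1-a)P_n\big(\Phi+\tau(1-a)\big)\gamma\big\rangle\to\frac{1-L_G(\tau)}{\rho},\tag{7}$$
$$\big\langle q(1-b)\tilde P_n\big(\Gamma+(\tau-h)(1-b)\big)\varphi\big\rangle\to1-L_F(\tau),\tag{8}$$
*and such that the same relations hold in the primed system with $\tau'$.*

*Proof.* We use the transform $\hat\nu(\xi)=\int e^{i\xi x}\nu(dx)$, for $\xi\in\mathbb R$ if $h=0$ and for $|\xi|\le\pi/h$ otherwise. Put $\alpha(\xi)=\mathbb Ee^{-i\xi A}$ and, for $\xi\ne0$,
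$$\eta(\xi)=\frac1{i\xi}\quad(h=0),\qquad \eta(\xi)=\frac h{e^{ih\xi}-1}\quad(h>0).$$
Then $\operatorname{Re}\eta=-h/2$ and $\hat\varphi=(1-\alpha)\eta$. The convolution operator $H=\Phi+\tau(1-a)$ multiplies transforms by
$$y=\hat\varphi+\tau(1-\alpha)=(1-\alpha)(\eta+\tau).$$

The function $y$ is bounded and continuous with $y(0)=\mathbb EA>0$, so it has positive real part near zero. Away from zero, $\eta+\tau$ is bounded and has real part $\tau-h/2>0$, so its argument stays away from $\pm\pi/2$. Also $\operatorname{Re}(1-\alpha)\ge0$. Consequently there are $C<\infty$ and $0<\delta<\pi/2$ such that both $y$ and $y'$ take their values in
$$\Sigma=\{re^{i\theta}:0\le r\le C,\ |\theta|\le\pi-\delta\}.$$
This compact set has connected complement. By Runge's theorem there are polynomials with
$$|P_n(z)-(z+1/n)^{-1}|\le1/n,\qquad z\in\Sigma.$$
Since $\Sigma$ is symmetric about the real axis, they may be taken real.

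On $\Sigma$ we have $|z/(z+1/n)|\le1/\sin\delta$. Moreover, $y\ne0$ almost everywhere, since $\alpha=1$ only on a discrete set. The function $\eta/(\eta+\tau)$ is the transform of $\mathcal L(-E_\tau)$ and is square integrable. Dominated convergence gives
$$\frac{\hat\varphi}{y+1/n}=\frac y{y+1/n}\cdot\frac\eta{\eta+\tau}\to\frac\eta{\eta+\tau}\quad\text{in }L^2.$$
Since $\varphi$ has a bounded integrable density, $\hat\varphi\in L^2$, and $\hat\varphi P_n(y)$ has the same limit. By Plancherel's theorem, the density $k_n$ of $P_n(H)\varphi$ converges in $L^2(\omega)$ to the density $k$ of $-E_\tau$.

Put $\mu_n=(1-a)P_n(H)\delta_0$. It has mass zero, and $V\mu_n=P_n(H)\varphi$ by (3). Hence $k_n(z)=\mu_n((z,\infty))$ for $\omega$-almost every $z$. The left side of (7) equals
$$\int\mu_n([-x,\infty))\,\gamma(dx)=\int k_n(-x-h)\,\gamma(dx).$$
The density of $\gamma$ is square integrable, so this converges to
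$$\frac1\rho\int_{[0,\infty)}k(-x-h)\,\mathbb P(S>x)\,\omega(dx)=\frac{\mathbb P(E_\tau-h<S)}\rho=\frac{1-L_G(\tau)}\rho.$$
This proves (7) in both systems.

The argument used only that $A$ and $S$ are nonnegative with finite positive means, $\Phi$ being convolution with the density $\mathbb P(A\ge-x)1_{\{x<0\}}$. We may therefore exchange their roles. The reflection $x\mapsto-x-h$ turns $b$ into convolution with $\mathcal L(-S)$, and turns $q$ into $p$ on measures with a density. It turns $\varphi$ into the law with density $\mathbb P(A>x)1_{\{x\ge0\}}$. The operator $\Gamma-h(1-b)$ is convolution with the density $\mathbb P(S\ge x)1_{\{x>0\}}$, and becomes convolution with $\mathbb P(S\ge-x)1_{\{x<0\}}$. Thus (8) is (7) with $A$ and $S$ exchanged and $\rho$ replaced by $\mathbb EA=1$. ∎

**Theorem 3.4.** *Let $F,F'\in\mathcal P_1$ have mean one, and let $G,G'$ be laws on $[0,\infty)$ with finite positive means. Assume that $G(\{0\})=G'(\{0\})=0$, or that $h=h'$. If $\Lambda=\Lambda'$, then $F=F'$ and $G=G'$.*

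*Proof.* By Lemma 3.2, for every real $t$ the space $\mathcal N$ is invariant under $\Phi+(t-\kappa)(1-a)$ and under $\Gamma+(t+\kappa)(1-b)$. For large $t$, apply (7) with $(\tau,\tau')=(t-\kappa,t-\kappa')$, and (8) with $(\tau,\tau')=(t+\kappa+h,t+\kappa'+h')$. The pairs of measures inside the brackets lie in $\mathcal N$, so their two masses agree. In the limit,
$$L_G(t-\kappa)=L_{G'}(t-\kappa'),\qquad L_F(t+\kappa+h)=L_{F'}(t+\kappa'+h').\tag{9}$$
By analyticity, each identity holds on the whole half-line on which both of its sides are defined.

Suppose that $\kappa<\kappa'$, and let $t\downarrow-\kappa$ in the second identity. By (6) its left side tends to $F(\{0\})=0$, whereas its right side has a positive limit. By symmetry we conclude that $\kappa=\kappa'$.

Hence $L_G=L_{G'}$ on $(\max(h,h'),\infty)$. If neither service law has an atom at zero, the same argument at the endpoint $\max(h,h')$ gives $h=h'$. So $h=h'$ under either assumption, and (9) says that $L_F=L_{F'}$ and $L_G=L_{G'}$. ∎

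### 3.4 Identifiability of the queue

Departures follow a renewal process only while the server is busy. We now show that long busy stretches suffice to reveal $\Lambda$.

Let $Y=(Y_1,Y_2,\dots)$ be an observed sequence with values in a countable set. We say that measurable maps $\psi_k$, $k\ge1$, *open windows* on $(F,G)$ in $Y$ if the following holds. For each $k$ there are a $\sigma$-field $\mathcal G_k$, a $\mathcal G_k$-measurable variable $X_k\ge0$, and independent i.i.d. sequences $(\tilde A_j)$, $(\tilde S_i)$ with laws $F$, $G$, jointly independent of $\mathcal G_k$, such that:

* **(W1)** Almost surely, $\psi_k(Y)$ is the array of indicators of the events $\{X_k+\tilde S^{(i)}\ge\tilde A^{(j)}\}$, $0\le i\le k$, $j\ge0$.
* **(W2)** For each $l$, the vector $(Y_1,\dots,Y_l)$ coincides with a $\mathcal G_k$-measurable vector with probability tending to one as $k\to\infty$.

**Proposition 3.5.** *Suppose that the same maps open windows on $(F,G)$ in $Y$ and on $(F',G')$ in $Y'$. If the laws $P$ of $Y$ and $P'$ of $Y'$ are not mutually singular, then $\Lambda=\Lambda'$.*

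*Proof.* If $h>0$, round $X_k$ down to a multiple of $h$. This changes no indicator, so we may assume $X_k\in\mathbb T$, and likewise in the primed system.

Fix a pattern $w$. For $n<l\le2n$, run the experiment $wUa^lD$ from $X_k$, using the variables $\tilde A_j,\tilde S_i$ in their order. Every decision and every test depends only on whether some $X_k+\tilde S^{(i)}-\tilde A^{(j)}$ is nonnegative. Let $\zeta_{k,n}$ be the fraction of these $n$ experiments that pass all tests of $w$ and use at most $k$ service times. By (W1), this is a function of the observed sequence, and it is the same function in both systems.

For fixed $n$, the number of service times needed is tight, uniformly in the value of $X_k$, by the last assertion of Lemma 3.1. Hence
$$\mathbb E[\zeta_{k,n}\mid\mathcal G_k]-\langle wQ_n\delta_{X_k}\rangle\to0\quad\text{uniformly as }k\to\infty.$$
By Lemma 3.1 we can choose $k(n)\to\infty$ so that, for $\zeta_n=\zeta_{k(n),n}$, the conditional expectation given $\mathcal G_{k(n)}$ converges uniformly to $\Lambda(w)$ in the first system and to $\Lambda'(w)$ in the second. Now (W2) gives
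$$\int\zeta_nZ\,dP\to\Lambda(w)\int Z\,dP$$
for bounded $Z$ depending on finitely many coordinates. Since $0\le\zeta_n\le1$, this extends to all $Z\in L^1(P)$.

Take for $Z$ the density of the minimum $P\wedge P'$, whose total mass $c$ is positive. Then $\int\zeta_n\,d(P\wedge P')\to c\Lambda(w)$. By symmetry the same integrals converge to $c\Lambda'(w)$. ∎

**Lemma 3.6.** *There are maps, not depending on $F$, $G$ or the law of $W$, which open windows on $(F,G)$ in $(N_n)$ whenever the marks are almost surely unbounded.*

*Proof.* Let $m=\min\{n:N_n\ge k\}$. Since $N_n\ge k$ means $t_{n+k}\le T_n$, this is a stopping time for the filtration
$$\sigma(W,A_1,\dots,A_{n+k-1},S_1,\dots,S_n),\qquad n\ge1.$$
Let $\mathcal G_k$ be the stopped $\sigma$-field, and put
$$X_k=T_m-t_{m+k},\qquad\tilde S_i=S_{m+i},\qquad\tilde A_j=A_{m+k-1+j}.$$
These have the required independence. Customers $m+1,\dots,m+k$ are present at $T_m$, so $T_{m+i}=T_m+\tilde S^{(i)}$ for $i\le k$. Therefore
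$$X_k+\tilde S^{(i)}\ge\tilde A^{(j)}\iff T_{m+i}\ge t_{m+k+j}\iff N_{m+i}\ge k+j-i,$$
which is (W1). On $\{m>l\}$ the marks $N_1,\dots,N_l$ are smaller than $k$ and are determined by $\mathcal G_k$. As $\mathbb P(m>l)\to1$, (W2) holds. ∎

We arrive at the main result.

**Theorem 3.7.** *Let $F,G,F',G'$ be laws on $(0,\infty)$ with finite means, and assume $\mathbb P(S>A)>0$. If $(F,G)$ and $(F',G')$ are not similar, then the laws of the mark sequences $(N_n)$ and $(N'_n)$ are mutually singular. This holds for all traffic intensities and all initial waiting times. In particular, the law of the marks determines $(F,G)$ up to the unit of time.*

*Proof.* Rescale both systems to mean interarrival time one. Choose $0<c_1<c_2$ with $\mathbb P(A\le c_1)\mathbb P(S\ge c_2)>0$. Almost surely there are arbitrarily long runs of indices $i$ with $A_i\le c_1$ and $S_i\ge c_2$. If a run of length $r+k$ starts at $n$, then
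$$T_{n+r}\ge t_n+(r+1)c_2,\qquad t_{n+r+k}\le t_n+(r+k)c_1.$$
For large $r$ this gives $N_{n+r}\ge k$. So the marks are almost surely unbounded.

If $\mathbb P(S'>A')=0$, there is $c>0$ with $S'\le c\le A'$ almost surely. No waiting time then exceeds $W'$, so $N'_n\le W'/c+1$ for all $n$, and the two laws are singular.

Otherwise both mark sequences are unbounded. If their laws are not singular, Lemma 3.6 and Proposition 3.5 give $\Lambda=\Lambda'$. Theorem 3.4 then gives $(F,G)=(F',G')$. ∎

### 3.5 Other untimed observations

**Corollary 3.8.** *Merge two independent renewal processes with gap laws $F,G\in\mathcal P_1$ and arbitrary delays. Record only which process each successive point belongs to, listing the $F$-process first in a tie. Pairs that are not similar give mutually singular records.*

*Proof.* Let the points be $(t_j)$ and $(u_i)$. Put $m=\min\{i\ge k:u_i\ge t_k\}$ and $X_k=u_m-t_k$. Let $\mathcal G_k$ be generated by $t_1,\dots,t_k$ and $m,u_1,\dots,u_m$. The record shows whether $u_{m+i}\ge t_{k+j}$, and its first $k$ entries are $\mathcal G_k$-measurable. Apply Proposition 3.5 and Theorem 3.4. ∎

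Next consider an initially empty open network of finitely many single-server stations. It has renewal arrival streams, i.i.d. service times at each station and Markovian routing, all independent. All interarrival and service laws are continuous and belong to $\mathcal P_1$. The *event log* lists, without times, the stream or server at which each event occurs and where the customer goes.

**Corollary 3.9.** *Take two such networks with the same labels. Suppose that in both, the queue length at each station, sampled at the arrival instants of any one stream, is almost surely unbounded. If the laws of the event logs are not mutually singular, then all interarrival and service laws agree up to one common scale factor.*

*Proof.* Fix a stream and a station. Stop at the first arrival instant of the stream at which the station holds more than $k$ customers. Let $X_k$ be the residual service time there, and let $\mathcal G_k$ be generated by the history and $X_k$. The later gaps of the stream and the later service times of the station are independent of $\mathcal G_k$. The next $k$ services follow the current one without interruption, and the log shows the order of their completions among the arrivals of the stream. This is (W1), and (W2) holds because the stopping times tend to infinity.

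Thus the two versions of each pair of a stream and a station are similar. Pairs with a member in common have the same scale factor, so all factors coincide. ∎

The last application complements the theorem of Kwaśnicki (2020). Its proof uses an elementary half-line identity that also appears in his Lemma 2.

**Corollary 3.10.** *Let $Z$ and $Z'$ be integrable steps of two random walks started at zero, with $\mathbb P(Z>0)\mathbb P(Z<0)>0$. Suppose that the sequences of signs of the partial sums, with values in $\{-1,0,1\}$, have the same law. Then $Z'$ has the law of $cZ$ for some $c>0$.*

*Proof.* The probabilities $r_-,r_0,r_+$ of the three signs of a step are common to both walks. Put $F=\mathcal L(-Z\mid Z<0)$ and $G=\mathcal L(Z\mid Z>0)$, likewise for $Z'$, and normalize as before. Convolution with the step law is $C=r_-a+r_0+r_+b$. Let $p_+$ be restriction to $(0,\infty)$.

Let $\mathcal K$ be the smallest linear space of pairs that contains $(\delta_0,\delta_0)$ and is invariant under $C,p_+,q$. By assumption, the two components of each element have equal mass. Call $\nu\in\mathcal K$ *good* if $a\nu\in\mathcal K$, or equivalently $b\nu\in\mathcal K$.

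The pair $\delta_0$ is good, since $r_+b\delta_0=p_+C\delta_0$. If $\nu$ is good, so is $C\nu$, because convolutions commute. So are $p_+\nu$ and $q\nu$, because
$$ap_+\nu=pa\nu+r_-^{-1}qCp_+\nu,\qquad bq\nu=(1-p_+)b\nu+r_+^{-1}p_+Cq\nu.$$
Hence every element is good, and $\mathcal K$ is invariant under $a,b,p$. The masses $\langle w\delta_0\rangle$ therefore agree for all patterns. Replacing $w$ by $wQ_n$ and using Lemma 3.1 gives $\Lambda=\Lambda'$. Theorem 3.4 completes the proof. ∎

## 4 Prior assignments

We return to a single queue and take the mean interarrival time as the unit. Spaces of laws carry the weak topology. We fix a class $\mathcal F$ such that
$$\mathcal F\text{ is a compact set of continuous laws on }(0,\infty)\text{ with mean one.}\tag{C}$$
For instance, $\mathcal F$ may consist of all laws with mean one whose density and second moment are bounded by a constant $M\ge2$. The parameter space is
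$$\Theta=\{(F,G):F\in\mathcal F,\ G\in\mathcal P_1,\ \mathbb ES<1\}.$$
Thus the only further restriction on $G$ is stability.

The zeros of $(N_n)$ cut the marks into busy cycles. After the marks up to the first zero have been discarded, these cycles are i.i.d. finite words $B_1,B_2,\dots$. Their length $\ell$ has the law of $\min\{n:S^{(n)}<A^{(n)}\}$. This ladder epoch has finite mean when $\mathbb ES<1$ (Asmussen, 2003, Chapter VIII).

Let $r_{F,G}(\beta)$ be the probability of a possible word $\beta$. Within a cycle,
$$N_i=1-i+\#\{j\ge1:A^{(j)}\le S^{(i)}\}.$$
So the occurrence of a word of length $\ell$ is decided by comparisons of $S^{(i)}$ with $A^{(j)}$ for $1\le i,j\le\ell$. If $F$ is continuous, ties have probability zero. Consequently,
$$(F,G)\mapsto r_{F,G}(\beta)\text{ is continuous at every pair with continuous }F,\tag{10}$$
including pairs in which $G$ has an atom at zero.

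For $(F_0,G_0)\in\Theta$ write $r_0=r_{F_0,G_0}$ and
$$K(F,G)=\sum_\beta r_0(\beta)\log\frac{r_0(\beta)}{r_{F,G}(\beta)}.$$
A prior $\Pi$ on $\Theta$ has the *Kullback–Leibler property* at $(F_0,G_0)$ if $\Pi(K<\delta)>0$ for every $\delta>0$.

We construct one prior that has this property everywhere. Assume that $\mathcal F$ is convex and contains $\mathcal E(1)$, as in the instance above. Here $\mathcal E(\lambda)$ is the exponential law with rate $\lambda$. Draw independently:

* $\varepsilon$ uniformly from $(0,1)$;
* $F_1$ from any prior with support $\mathcal F$;
* $G_1$ from a Dirichlet process (Ferguson, 1973) conditioned on having mean less than one, whose finite base measure lives on $(0,\infty)$, has finite first moment and charges every open interval there.

Let $\Pi^*$ be the law of
$$F=(1-\varepsilon)F_1+\varepsilon\,\mathcal E(1),\qquad G=(1-\varepsilon)G_1+\varepsilon\,\mathcal E(2).$$
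Thus $\Pi^*$ shrinks a nonparametric prior towards an M/M/1 queue by a random amount.

**Proposition 4.1.** *The prior $\Pi^*$ is well defined and has the Kullback–Leibler property at every point of $\Theta$.*

*Proof.* Fix $(F_0,G_0)\in\Theta$ and a neighbourhood of $G_0$. Partition $(0,\infty)$ into finitely many short intervals covering $(0,L]$ and the cell $(L,\infty)$. Under the Dirichlet process, the vector of cell masses has full support in the simplex. It is independent of the normalized restriction to $(L,\infty)$, which has finite mean almost surely.

So with positive probability the cell masses are close to those of $G_0(\,\cdot\mid(0,L])$, while the last cell contributes arbitrarily little to the mean. For large $L$ and short intervals, $G_1$ then lies in the given neighbourhood and has mean less than one. Hence the conditioning is legitimate, and each point $(\varepsilon,F_0,G_0)$ lies in the support of the law of $(\varepsilon,F_1,G_1)$.

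Under $(\mathcal E(1),\mathcal E(2))$, every possible word of length $\ell$ has probability $(1/3)^{\ell-1}(2/3)^\ell$. Since the word depends on $2\ell$ variables,
$$r_{F,G}(\beta)\ge(\varepsilon/3)^{2\ell},\qquad\text{and so}\qquad\log\frac{r_0(\beta)}{r_{F,G}(\beta)}\le2\ell\log\frac3\varepsilon.$$
As $\mathbb E_0\ell<\infty$, Fatou's lemma and (10) show that $K$ is upper semicontinuous in $(\varepsilon,F_1,G_1)$ for $0<\varepsilon<1$.

At $(\varepsilon,F_0,G_0)$ we have $r_{F,G}(\beta)\ge(1-\varepsilon)^{2\ell}r_0(\beta)$, and therefore $K\le-2\,\mathbb E_0\ell\,\log(1-\varepsilon)$. For small $\varepsilon$ this point belongs to the open set $\{K<\delta\}$, which consequently has positive prior mass. ∎

## 5 Inference

### 5.1 Continuity of the inverse problem

Posterior consistency requires that nearly equal laws of the marks come from nearly equal parameters.

**Lemma 5.1.** *Assume (C), and let $(F_0,G_0)\in\Theta$ satisfy $\mathbb P_0(S>A)>0$. If $(F_n,G_n)\in\Theta$ and $r_{F_n,G_n}(\beta)\to r_0(\beta)$ for all $\beta$, then $(F_n,G_n)\to(F_0,G_0)$.*

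*Proof.* The laws $G_n$ have mean less than one, so they are tight on $[0,\infty)$. By (C), every subsequence has a further subsequence converging to some $(F,G)$. Here $F\in\mathcal F$, and $G$ is a law on $[0,\infty)$ with mean at most one. By (10), $r_{F,G}=r_0$.

The two queues started empty therefore have marks of the same law. These marks are almost surely unbounded, by the proof of Theorem 3.7. In particular, $G\ne\delta_0$. Lemma 3.6 and Proposition 3.5 show that the two pairs have the same pattern probabilities. Both have $h=0$, since their interarrival laws are continuous. Theorem 3.4 gives $(F,G)=(F_0,G_0)$. ∎

**Remark 2.** The lemma fails without a restriction such as (C), at every stable M/G/1 queue. In Example 1 replace $S'$ by the positive variable $S'+\delta$. If $\ell\delta<h$, none of the comparisons defining a word of length $\ell$ changes. As $\delta\downarrow0$, the word probabilities therefore converge to those of the M/G/1 queue, while the interarrival law stays geometric.

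### 5.2 Posterior consistency

After $n$ busy cycles the posterior is
$$\Pi(d(F,G)\mid B_1,\dots,B_n)\ \propto\ \prod_{i=1}^nr_{F,G}(B_i)\,\Pi(d(F,G)).$$

**Theorem 5.2.** *Assume (C), and let the true parameter $(F_0,G_0)\in\Theta$ satisfy $\mathbb P_0(S>A)>0$. If $\Pi$ has the Kullback–Leibler property at $(F_0,G_0)$, then for every weak neighbourhood $\mathcal U$ of $(F_0,G_0)$,*
$$\Pi(\mathcal U\mid B_1,\dots,B_n)\to1\quad\text{almost surely.}$$
*In particular, if $\mathcal F$ is convex and contains $\mathcal E(1)$, the prior $\Pi^*$ is consistent at every such parameter.*

*Proof.* By Lemma 5.1, there are a finite set $\mathcal B$ of words and $\delta>0$ such that
$$\Big\{(F,G)\in\Theta:\max_{\beta\in\mathcal B}|r_{F,G}(\beta)-r_0(\beta)|<\delta\Big\}\subset\mathcal U.$$
The theorem of Schwartz (1965) states that, for i.i.d. observations from a dominated family and a prior with the Kullback–Leibler property, the posterior mass of each weak neighbourhood of the true sampling law tends to one almost surely. See also Ghosh and Ramamoorthi (2003, Chapter 4). Our observations take values in a countable set, and the left side above is the preimage of such a neighbourhood. The last assertion follows from Proposition 4.1. ∎

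Under these assumptions the posterior means of $F$ and $G$ converge weakly to $F_0$ and $G_0$ almost surely. Only the unit of time remains unknown. In a stable queue $T_n/n$ converges almost surely to the mean interarrival time, so the total duration of the observation suffices to estimate it.

## References

Armero, C. (1985). Bayesian analysis of M/M/1/∞/FIFO queues. In *Bayesian Statistics 2*, 613–618. North-Holland.

Asanjarani, A., Nazarathy, Y. and Taylor, P. (2021). A survey of parameter and state estimation in queues. *Queueing Systems* 97, 39–80.

Asmussen, S. (2003). *Applied Probability and Queues*, 2nd ed. Springer.

Borovkov, A. A. (1981). A limit distribution for an oscillating random walk. *Theory Probab. Appl.* 25, 649–657.

Conti, P. L. (1999). Large sample Bayesian analysis for Geo/G/1 discrete-time queueing models. *Ann. Statist.* 27, 1785–1807.

Disney, R. L., Farrell, R. L. and de Morais, P. R. (1973). A characterization of M/G/1 queues with renewal departure processes. *Management Sci.* 19, 1222–1228.

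Feller, W. (1943). On a general class of "contagious" distributions. *Ann. Math. Statist.* 14, 389–400.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* 1, 209–230.

Ghosh, J. K. and Ramamoorthi, R. V. (2003). *Bayesian Nonparametrics*. Springer.

Goyal, T. L. and Harris, C. M. (1972). Maximum-likelihood estimates for queues with state-dependent service. *Sankhyā A* 34, 65–80.

Hansen, M. B. and Pitts, S. M. (2006). Nonparametric inference from the M/G/1 workload. *Bernoulli* 12, 737–759.

Jacobovic, R. and Kobzantsev, B. (2026). Nonparametric inference from possibly unstable M/G/1 workload observations. arXiv:2607.08472.

Kemperman, J. H. B. (1974). The oscillating random walk. *Stochastic Process. Appl.* 2, 1–29.

Kwaśnicki, M. (2020). Random walks are determined by their trace on the positive half-line. *Ann. H. Lebesgue* 3, 1389–1397.

Ravner, L. (2023). Nonparametric estimation of the job-size distribution for an M/G/1 queue with Poisson sampling. arXiv:2307.10116.

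von Rohrscheidt, M. and Wichelhaus, C. (2017). Bayesian nonparametric inference for the M/G/1 queueing systems based on the marked departure process. arXiv:1709.07232.

Ross, S. M. (1970). Identifiability in GI/G/k queueing systems. *J. Appl. Probab.* 7, 776–780.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* 4, 10–26.

Vysotsky, V. (2024). Stationary switching random walks. arXiv:2403.04620.
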